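# Convex Ordering of Truncated Frequency Vectors With Respect To Independent Sampling: Best Constants For Integer Linear Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Let *X* consist of independent binomial frequencies conditioned on interval constraints on the cells and on some integer linear combinations of them. We show that, after centering, *X* is smaller in convex order than *r* times a vector of independent binomials with the same indices and means, where $r\ge2$ is any bound on the $\ell_1$-length of the primitive (Graver) moves of the constraint matrix. This condition on *r* is necessary if the comparison, or the corresponding comparison of variances, is to hold for all parameters and intervals. For an interval-censored multinomial of size *n*, compared with the multinomial of the same mean, the best factor valid for all numbers of categories is $1/\{1-(1-1/n)^n\}<e/(e-1)$. The same factor applies to rejective and Sampford sampling. The proofs use an induction over symmetric cores, which also shows that each row of a two-way table with fixed margins and log-concave cell weights is negatively associated.

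**Keywords:** Contingency tables; convex order; Graver basis; interval censoring; symmetric core; unequal probability sampling.

## 1. Introduction and preliminaries

Fix a $k\times m$ integer matrix $A$. For $x\in\mathbb Z^m$ let $\hat x=(x,Ax)\in\mathbb Z^{m+k}$, and for integer vectors $l,u$ let $R=R(l,u)=\{x\in\mathbb Z^m: l\le\hat x\le u\}$. Let $Y_j\sim Bin(s_j,p_j)$ be independent, with $s_j\ge0$, $0<p_j<1$ and $P[Y\in R]>0$. We call $X$ a *truncated binomial vector* if it has the law of $Y$ given $Y\in R$. A *truncated Poisson vector* is defined likewise from independent Poisson variables with positive means. When $A=(1,\dots,1)$ and the total is fixed, these are the interval-censored multiple hypergeometric (central or noncentral) and multinomial laws.

Write $h\sqsubseteq g$ if each component of $\hat h$ lies weakly between 0 and the corresponding component of $\hat g$. A nonzero $g\in\mathbb Z^m$ is a *primitive move* if the only integer vectors $h\sqsubseteq g$ are $0$ and $g$.[1] Write $U\le_{cx}V$ if $E\varphi(U)\le E\varphi(V)$ for every real-valued convex $\varphi$. By Jensen's inequality, this holds whenever $U=E[V\mid U]$ under some coupling.

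Levin (2023a) studied symmetric core events in order to understand how interval censoring reduces the variances of a multinomial, relative to the multinomial with the same mean. We ask for the corresponding comparison under every convex loss and every integer matrix $A$. Given a truncated binomial vector $X$ with mean $\mu$, let $X^*$ have independent components $X_j^*\sim Bin(s_j,\mu_j/s_j)$, with $X^*_j=0$ if $s_j=0$. A subscript $J$ denotes a sub-vector.

<u>Theorem 1</u>. *Fix $A$, a set of cells $J$, and a real number $r\ge2$. The following are equivalent.*

*(i) Every primitive move satisfies $\sum_{j\in J}|g_j|\le r$.*

*(ii) Every truncated binomial vector satisfies $Var(c^TX_J)\le r\,Var(c^TX^*_J)$ for all $c$.*

*(iii) Every truncated binomial vector satisfies*

$$X_J-\mu_J\ \le_{cx}\ r\,(X^*_J-\mu_J).\tag{1}$$

The next result makes the comparison with Poisson counts and with sampling with replacement.

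<u>Theorem 2</u>. *Let $X$ be a truncated binomial or Poisson vector, let $T=CX$ for a non-negative integer matrix $C$, and let $\nu=ET$. Let $d\ge1$ be an integer such that $\sum_a(Cg)_a^+\le d$ for every primitive move $g$.*

*(a) If $Z$ has independent Poisson components with means $\nu_a$, then*

$$T-\nu\ \le_{cx}\ \frac{d}{1-e^{-d}}\,(Z-\nu).\tag{2}$$

*(b) If $d=1$, the components of $T$ have a fixed total $n\ge1$, and $Z\sim Mult(n,\nu/n)$, then*

$$T-\nu\ \le_{cx}\ \frac{1}{1-(1-1/n)^n}\,(Z-\nu).\tag{3}$$

*No smaller constant depending only on $d$ works in (2). No smaller constant depending only on $n$ works in (3), even when $T$ is an interval-censored multinomial.*

Both results come from the following construction. Log-concave sequences are understood to be non-negative and to have no internal zeros.

<u>Theorem 3</u>. *Let $\pi(x)\propto\prod_{i=1}^{m+k}w_i(\hat x_i)$ be a probability function on $\mathbb Z^m$ with mean $\mu$, where each $w_i$ is log-concave with finite support. There is a symmetric function $K(x,y)\ge0$, vanishing unless $\pi(x)\pi(y)>0$ and $y-x$ is primitive, such that*

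$$\sum_yK(x,y)(y-x)=\pi(x)(\mu-x)\quad\text{for all }x.\tag{4}$$

Thus the jump rates $K(x,y)/\pi(x)$ define a reversible Markov chain that uses only primitive moves and has exactly linear drift toward the mean.

The hypotheses of Theorems 1 and 2 are easy to check when the vectors $\hat x$ are exactly the integer flows on a directed graph that balance at every node. Every nonzero balanced flow contains a simple cycle following the direction of flow, so a primitive move is a unit flow around a simple cycle. Among the arcs leaving one node, such a move raises at most one and lowers at most one. The same is true of the arcs entering one node. There are two main examples.

*Frequencies and partial sums.* Represent $x_j$ by an arc from node 0 to node $j$. Represent $x_1+\dots+x_j$ by an arc from $j$ to $j+1$, reading $m+1$ as 0. Then $r=2$ and $d=1$ apply to the whole frequency vector, under any interval constraints on the frequencies and their partial sums.

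*Two-way tables.* Represent each row total by an arc from node 0 to that row, each cell by an arc from its row to its column, and each column total by an arc back to node 0. Then $r=2$ and $d=1$ apply to the cells of any one row, and $d=1$ applies to the vector of column totals.

A factor greater than one is needed even in the simplest case. Draw one ball from an urn holding one ball of each of two colors. Then $E|X_1-X_2|=1$ whereas $E|X_1^*-X_2^*|=\frac12$, so the factor 2 in (1) is attained.

Hoeffding (1963) proved the convex comparison between simple random sampling without and with replacement, with factor one. Hargé (2004) obtained factor one for a normal vector truncated to a convex set. Variance comparisons with the multinomial are due to Gabler (1981) for Sampford sampling, Qualité (2008) for rejective sampling, and Levin (2023b) for interval censoring; see also Levin and Learned-Miller (2023). Anari et al. (2022) and Chen and Wang (2026) compare moment generating functions. Shao (2000) and Ben-Hamou et al. (2018) treat convex functions of certain scalar sums. For subgaussian vectors, van Handel (2025) proves convex domination by a universal multiple of a normal vector. None of these results yields Theorem 1 or 2.

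Several ingredients have precedents. The constant $e/(e-1)$ occurs in the Poissonization inequality for independent summands (van der Vaart and Wellner, 1996, Section 3.5), and $1-(1-1/n)^n$ occurs in contention resolution (Chekuri et al., 2014). Equation (4) is the linearity condition for exchangeable pairs of Stein (1986); Fathi (2019) constructs a continuous counterpart by optimal transport. Conditioning two independent copies on their sum underlies the antipodal pairs of Kahn and Neiman (2011), whose Lemma 15 also implies Levin's ordering theorem. Gandolfi (2018) iterates a closely related operation under the name of folding.

We prove Theorem 3 in Section 2, and deduce Theorems 1 and 2 in Sections 3 and 4. Section 5 gives further applications and some limitations.

---
[1] The vectors $\hat g$ form the basis of Graver (1975) for the matrix $(A,-I)$, and there are finitely many. Diaconis and Sturmfels (1998) use such moves to sample conditional distributions.

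## 2. Proof of Theorem 3

For $z\in\mathbb Z^m$, call $B=R(l,u)$ a *symmetric core with center $z/2$* if $l+u=\hat z$.[2] Such a set is finite and invariant under $x\mapsto z-x$. If it is non-empty, its centroid is therefore $z/2$.

<u>Lemma 1</u>. *For every symmetric core $B$ with center $z/2$ there is a symmetric function $K_B\ge0$, vanishing unless $x,y\in B$ and $y-x$ is primitive, such that*

$$\sum_yK_B(x,y)(y-x)=(z-2x)\,I[x\in B].\tag{5}$$

<u>Proof</u>. We use induction on $b=|B|$, over all centers at once. If $b\le1$, take $K_B=0$.

If $b=2$, then $B=\{x,y\}$ with $x+y=z$. Whenever $h\sqsubseteq y-x$, each component of $\hat x+\hat h$ lies between those of $\hat x$ and $\hat y$, so $x+h\in B$. Hence $y-x$ is primitive, and we take $K_B(x,y)=K_B(y,x)=1$.

Suppose $b\ge3$. For $v\in\mathbb Z^m$ put $B_v=B\cap(v-B)$. This is the region with limits $\max(l,\hat v-u)$ and $\min(u,\hat v-l)$, taken componentwise. These limits add to $\hat v$, so $B_v$ is a symmetric core with center $v/2$. If $v\ne z$, then $B_v$ is a proper subset of $B$, because $B$ has only one centroid. The induction hypothesis therefore supplies $K_{B_v}$.

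A point $x\in B$ belongs to $B_v$ exactly when $v=x+x'$ for some $x'\in B$. Consequently,

$$\sum_{v\ne z}\sum_yK_{B_v}(x,y)(y-x)=\sum_{x'\in B}(x'-x)-(z-2x)=\Big(\frac b2-1\Big)(z-2x).$$

Thus $K_B=\frac{2}{b-2}\sum_{v\ne z}K_{B_v}$ satisfies (5). □

Now fix $z$. The sequence $t\mapsto w_i(t)w_i(\hat z_i-t)$ is log-concave, finitely supported, and symmetric about $\hat z_i/2$. It is therefore a non-negative combination of indicators of intervals symmetric about that point. Multiplying over $i$ gives a finite expansion

$$\pi(x)\pi(z-x)=\sum_B\gamma_{z,B}\,I[x\in B],\qquad\gamma_{z,B}\ge0,$$

over symmetric cores with center $z/2$. Every core with a positive coefficient lies in the support of $\pi$. Set $K=\sum_z\sum_B\gamma_{z,B}K_B$. By (5),

$$\sum_yK(x,y)(y-x)=\sum_z\pi(x)\pi(z-x)(z-2x)=\pi(x)(\mu-x),$$

which is (4). □

For $X\sim\pi$ and any function $f$, equation (4) and the symmetry of $K$ give

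$$Cov(X_i,f(X))=\tfrac12\sum_{x,y}K(x,y)(y_i-x_i)\{f(y)-f(x)\}.\tag{6}$$

Signs of covariances can thus be read from the primitive moves.

<u>Corollary to Theorem 3</u>. *Give the non-negative integer two-way tables with prescribed margins probabilities proportional to a product of log-concave cell weights. Let $X_1,\dots,X_\ell$ be the cells of one row.*

*(a) If $f$ is a non-decreasing function of the cells of that row other than $X_i$, then $E[f\mid X_i=t]$ is non-increasing in $t$.*

*(b) The row is negatively associated. That is, $Cov(f,h)\le0$ for non-decreasing functions $f,h$ of disjoint sets of its cells.*

<u>Proof</u>. (a) A primitive move between two such tables changes the row by 0 or by a difference of two unit vectors. Every term in (6) is therefore non-positive. Restricting a cell to an interval preserves the hypotheses. Restrict $X_i$ to the interval between two consecutive points of its support. The inequality $Cov(X_i,f)\le0$ then orders the two conditional means.

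(b) We follow the induction of Feder and Mihail (1992), here on the number of tables with positive probability. Let $f$ depend on the cells in $J$, and $h$ on the rest of the row. We may assume that $X_J$ is not constant. Since the row total is fixed, (a) gives

$$\sum_{i\in J}Cov(X_i,f)=-\sum_{i\notin J}Cov(X_i,f)\ge0.$$

Each $X_i$ is a constant plus a sum of non-degenerate indicators $I[X_i\ge t]$. So some such indicator $D$, with $i\in J$, has $Cov(D,f)\ge0$. By (a), $Cov(D,h)\le0$. Since $D$ is binary, $Cov(E[f\mid D],E[h\mid D])\le0$. By induction, $Cov(f,h\mid D)\le0$. The total covariance formula finishes the proof. □

Part (a) is the negative dependence through stochastic ordering of Block et al. (1985). For independent log-concave variables given a single total, (b) is due to Joag-Dev and Proschan (1983). The corollary covers the uniform distribution on tables with given margins, with or without cell bounds and structural zeros.

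---
[2] For $A=(1,\dots,1)$ and $z=s$, this includes the symmetric cores of Levin (2023a) when the sample is half the population.

## 3. Proof of Theorem 1

We first pass from frequencies to individual balls. Write each $Y_j$ as a sum of $s_j$ independent Bernoulli indicators, one for each ball in cell $j$. Let $G$ be the matrix that adds indicators within cells. Let $\xi$ be the vector of all the indicators, conditioned on $G\xi\in R$, so that we may take $X=G\xi$. In this section and the next, $\pi$ denotes the law of $\xi$. By symmetry, a ball $i$ in cell $j$ has mean $\theta_i=\mu_j/s_j$.

<u>Lemma 2</u>. *There are jump rates $q(x,y)\ge0$ on the support of $\pi$ such that $\pi(x)q(x,y)=\pi(y)q(y,x)$ and*

$$\sum_yq(x,y)(y_i-x_i)=\theta_i-x_i\quad\text{for every ball }i.\tag{7}$$

*Each jump either exchanges the values of two balls in one cell, or has $g=G(y-x)$ primitive and changes exactly $|g_j|$ balls in each cell $j$.*

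<u>Proof</u>. Apply Theorem 3 to $\pi$, using the constraint matrix whose rows are those of $G$ and $AG$. Put $q(x,y)=K(x,y)/\pi(x)$. Only the last assertion needs checking.

Let $y-x$ be primitive for this larger matrix. If it raises one ball and lowers another in the same cell, then that exchange is $\sqsubseteq y-x$, and so equals $y-x$. Otherwise $g=G(y-x)$ is nonzero and exactly $|g_j|$ balls change in cell $j$. Any $h\sqsubseteq g$ lifts to a vector $\sqsubseteq y-x$, obtained by keeping $|h_j|$ of the changes in each cell $j$. Hence $h$ is $0$ or $g$. □

*We show first that (i) implies (iii).* Call a ball *observed* if its cell is in $J$. By Lemma 2, (i), and $r\ge2$, a jump changes at most $r$ observed balls. Put $\rho_i(x)=\theta_i$ if $x_i=1$, and $\rho_i(x)=1-\theta_i$ if $x_i=0$. By (7), ball $i$ changes at total rate $1-\rho_i(x)$.

Run the chain $\xi$ with rates $q$, starting from $\pi$. Alongside it keep a binary record $\zeta_i$ for each observed ball, updated by two rules.

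1. At a jump of $\xi$, select at most one of the observed balls that changed, each with probability $1/r$. Copy its new value into its record.
2. For each observed $i$, at the additional rate $\rho_i(\xi)/r$, copy $\xi_i$ into $\zeta_i$.

The pair $(\xi,\zeta)$ is a finite continuous-time Markov chain, so its law converges to a stationary law. We work under that law, whose first marginal is $\pi$.

Whatever the state of $\xi$, the two rules together write a 1 into $\zeta_i$ at rate $\theta_i/r$ and a 0 at rate $(1-\theta_i)/r$. They never write into two records at once. Thus $\zeta$ by itself is a system of independent two-state chains, and under the stationary law its components are independent $Bernoulli(\theta_i)$ variables.

Fix an observed ball $i$, and let $\delta(x)=P[\zeta_i\ne\xi_i\mid\xi=x]$. Write $\rho=\rho_i(x)$, $\beta=1-1/r$ and $q(x)=\sum_yq(x,y)$. Equate the stationary flows out of and into the event $[\xi=x,\ \zeta_i\ne x_i]$. Using reversibility and dividing by $\pi(x)$, we obtain

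$$\Big\{q(x)+\frac\rho r\Big\}\delta(x)=\sum_{y:\,y_i=x_i}q(x,y)\delta(y)+\beta\sum_{y:\,y_i\ne x_i}q(x,y)\{1-\delta(y)\}.\tag{8}$$

The coefficients of the unknowns on the right have absolute sum $q(x)-(1-\rho)/r$. This is less than the coefficient on the left by $1/r$. The system is strictly diagonally dominant, so its solution is unique.

The solution is $\delta(x)=\beta\{1-\rho_i(x)\}$. With this choice the terms with $y_i=x_i$ cancel from the two sides, while $\delta(y)=\beta\rho$ when $y_i\ne x_i$. Each side of (8) then reduces to $\beta(1-\rho)(1-\beta\rho)$. It follows that

$$E[\zeta_i\mid\xi]=\theta_i+\frac{\xi_i-\theta_i}{r}.$$

Adding the records within cells produces a copy of $X_J^*$ with $E[r(X_J^*-\mu_J)\mid X]=X_J-\mu_J$. This proves (iii).

*Next, (i) implies (ii).* Give each observed ball the coefficient $c_i$ of its cell, and each other ball the coefficient 0. By (6) applied to $\xi$, and the Cauchy–Schwarz inequality,

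$$Var(c^TX_J)=\tfrac12\sum_{x,y}K(x,y)\Big\{\sum_ic_i(y_i-x_i)\Big\}^2\le r\sum_ic_i^2\,Var(\xi_i)=r\,Var(c^TX_J^*).$$

*Finally, each of (ii) and (iii) implies (i).* Let $g=g^+-g^-$ be primitive, with $N=\sum_{j\in J}|g_j|\ge1$. Take $s_j=|g_j|$, and let $R$ require each component of $\hat x$ to lie between its values at $g^-$ and $g^+$. Then $x\in R$ exactly when $x-g^-\sqsubseteq g$, so $R=\{g^-,g^+\}$. By adjusting one $p_j$ with $g_j\ne0$, we can make $\varepsilon=P[X=g^+]$ any number in $(0,1)$.

Take $c_j=\operatorname{sign}(g_j)$. Then $c^T(X-g^-)_J$ is $N$ times a $Bernoulli(\varepsilon)$ variable, whereas $W=c^T(X^*-g^-)_J$ is $Bin(N,\varepsilon)$. The ratio of their variances is $N$, so (ii) gives $N\le r$. Applying (iii) to $\varphi(v)=(c^Tv-r)^+$ gives

$$\varepsilon\{N(1-\varepsilon)-r\}\le r\,E(W-1)^+=O(\varepsilon^2).$$

Letting $\varepsilon\to0$ again gives $N\le r$. □

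## 4. Proof of Theorem 2

It suffices to treat truncated binomial vectors. To obtain the Poisson case, replace a Poisson variable of mean $\lambda_j$ by $Bin(s,\lambda_j/s)$ and let $s\to\infty$. The conditional probabilities converge on the finite set $R$, so (2) and (3) pass to the limit for maxima of finitely many affine functions. Every real-valued convex function is an increasing limit of these.

Use the chain of Lemma 2. Write $T(x)=CGx$ and $Qf(x)=\sum_yq(x,y)\{f(y)-f(x)\}$. Equation (7) gives

$$QT_a=\nu_a-T_a,\qquad \alpha_a(x):=\sum_yq(x,y)\{T_a(y)-T_a(x)\}^+\le\nu_a.\tag{9}$$

The inequality holds because $CG$ is non-negative and ball $i$ rises at rate at most $\theta_i$. Also, by Lemma 2, every jump satisfies $\sum_a\{T_a(y)-T_a(x)\}^+\le d$.

<u>Proof of (a)</u>. Start the chain from $\pi$ and record a stream of labels by two rules.

1. At a jump from $x$ to $y$, record at most one label, choosing $a$ with probability $\{T_a(y)-T_a(x)\}^+/d$.
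2. While in state $x$, record $a$ at the additional rate $\{\nu_a-\alpha_a(x)\}/d$.

Labels are recorded one at a time, and $a$ is recorded at rate $\nu_a/d$ in every state. Hence the numbers $Z_a(t)$ recorded by time $t$ are independent Poisson variables with means $t\nu_a/d$.[3]

Let $f_t(x)=E[Z_a(t)\mid\xi(t)=x]$. Write the forward equation for $\pi(x)f_t(x)$, use reversibility, and divide by $\pi(x)$. The result is

$$\frac{\partial f_t}{\partial t}(x)=Qf_t(x)+\frac1d\Big[\sum_yq(x,y)\{T_a(x)-T_a(y)\}^++\nu_a-\alpha_a(x)\Big].\tag{10}$$

By (9), the bracket equals $\nu_a-QT_a(x)=T_a(x)$. The solution with $f_0=0$ is therefore

$$f_t=\frac1d\big\{t\nu_a+(1-e^{-t})(T_a-\nu_a)\big\}.$$

At $t=d$ we have $E[Z-\nu\mid T]=d^{-1}(1-e^{-d})(T-\nu)$, which proves (2).

<u>Proof of (b)</u>. Now every jump changes $T$ by 0 or by a difference of two unit vectors. Delete the jumps that leave $T$ unchanged. This affects neither reversibility nor (9).

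Run a chain in discrete time, starting from $\pi$. From $x$, move to $y$ with probability $q(x,y)/n$ and record the label of the component of $T$ that rises. With probability $\{\nu_a-\alpha_a(x)\}/n$, stay at $x$ and record $a$. These probabilities add to one, and $\pi$ is reversible. At each step $a$ is recorded with probability $\nu_a/n$ regardless of the past, so $Z(n)\sim Mult(n,\nu/n)$.

The calculation leading to (10) now gives $f_{t+1}=f_t+(Qf_t+T_a)/n$. By induction on $t$,

$$f_t=\frac{t\nu_a}{n}+\{1-(1-1/n)^t\}(T_a-\nu_a).$$

Taking $t=n$ proves (3).

<u>Proof of sharpness</u>. Suppose (3) holds with a constant $\kappa>0$. Let $T$ be an equiprobable multinomial with $M+1$ cells, censored so that its last cell equals $n-1$. Then $\nu_j=1/M$ for $j\le M$. Take $\varphi(v)=\max_{j\le M}v_j$ and use the bound

$$\max_{j\le M}Z_j\le I\Big[\sum_{j\le M}Z_j\ge1\Big]+\sum_{j\le M}Z_j(Z_j-1).\tag{11}$$

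We get $1-1/M\le\kappa\{1-(1-1/n)^n+1/M\}$. Letting $M\to\infty$ gives the assertion for (3).

For (2), take $M$ groups of $d$ fair Bernoulli cells, with one cell of each group called its leader. Let the rows of $A$ be the differences between each cell and its leader, together with the sum of the leaders. Constrain the differences to be 0 and the sum to be 1. Then $T=X$ is the indicator of a uniformly chosen group.

To check the hypothesis, let $g$ be primitive. If all its leaders vanish, a signed unit vector is $\sqsubseteq g$, and so equals $g$. Otherwise, for each group whose leader has sign $\sigma\ne0$, form $\sigma$ times the indicator of the cells in that group where $g$ has sign $\sigma$. If all nonzero leaders share a sign, any one of these vectors is $\sqsubseteq g$. If not, the sum of two with opposite signs is $\sqsubseteq g$. In each case $g$ equals the vector found, so $\sum_jg_j^+\le d$.

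Suppose (2) holds with a constant $\kappa>0$, and let $\varphi$ be the largest group sum. Applying (11) to the group sums of $Z$ gives $d-d/M\le\kappa(1-e^{-d}+d^2/M)$. Letting $M\to\infty$ completes the proof of Theorem 2. □

<u>Corollary to Theorem 2</u>. *Make $n$ independent draws from finitely many categories, not necessarily with the same probabilities. Let $T$ be the vector of category totals, conditioned on interval constraints on those totals that have positive probability. Then (3) holds.*

<u>Proof</u>. The draws form a Poisson table with $n$ rows, each constrained to total 1. A category that a draw cannot reach receives upper limit 0. The vector $T$ consists of the column totals, for which $d=1$. □

---
[3] This use of reversibility is modeled on the output theorem for queues of Burke (1956).

## 5. Discussion

Rejective sampling makes $n$ identically distributed draws and accepts them if they are distinct. Sampford's method does the same with a different law for the first draw. Both fall under the last corollary. Suppose unit $j$ has inclusion probability $\nu_j>0$ and carries a vector $y_j$. The Horvitz–Thompson error is $\sum_j(T_j-\nu_j)y_j/\nu_j$, and the error of the usual with-replacement estimator is the same expression in $Z$. By (3), for every norm and every $p\ge1$, the $L_p$ size of the first error is at most $1.582$ times that of the second. This covers the maximum error over any family of study variables, as well as the operator norm of a matrix-valued error.

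Negative dependence is not required. Consider a random graph with independent edges, conditioned on interval constraints on its degrees, and let $A=C$ be the vertex–edge incidence matrix. Given a move, pair added and removed edges at each vertex as far as possible. This cuts the move into alternating trails. Each trail is $\sqsubseteq$ the move and alters degrees only at its two ends. Hence (2) holds for the degree sequence with $d=2$, although degrees can be positively correlated.

For a general matrix with $k$ rows and entries at most $\Delta\ge1$ in absolute value, Eisenbrand et al. (2018) show that every Graver element has $\ell_1$-length at most $(2k\Delta+1)^k$. So a sample balanced on a fixed number of bounded integer covariates satisfies (1) with a constant free of the population size, the selection probabilities and the tolerances.

There are three limitations. First, the constants are worst-case values, and a particular distribution may admit a much smaller one. Second, (3) applied to squares is weaker than the variance inequality of Levin (2023b), which has factor one; the sharpness example shows that this factor cannot extend to all convex losses. Third, the proof of Lemma 1 needs the class of regions to be closed under $B\mapsto B\cap(v-B)$. We do not know whether (1) with $r=2$, or (3), holds for all fixed-size strongly Rayleigh distributions in the sense of Borcea et al. (2009).
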